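# Over-fitting of Log-Linear Models on Sparse Data: The Sample Size at Which Maximum Likelihood Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-linear model with all interactions of order at most $k$ among $n$ binary variables has $\Theta(n^k)$ parameters. If the data are too sparse, its maximum likelihood estimate does not exist. Standard arguments place the required number of random observations between $n^{\lfloor k/2\rfloor}$ and $n^k$.

We show that for uniform observations and every fixed $k\ge3$ it is $\Theta(n^{k-1})$. Below this order the over-fit is complete: maximizing the likelihood returns the empirical distribution, and the $k$-way marginals determine the data. The upper bound follows from the VC dimension associated with a single variable. For the lower bound we fit the observations one at a time, by a martingale that never disturbs those already fitted. The same construction shows that nuclear norm minimization decomposes random sign tensors up to the optimal order of the rank.

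## 1. Log-linear models and sparse contingency tables

Let $X_1,\dots,X_n$ be random variables with values in $\{-1,1\}$. A sample of realistic size leaves almost all of the $2^n$ cells of their contingency table empty. One therefore fits a model in which only a few variables interact at a time. For $A\subset\{1,\dots,n\}$ put $\chi_A(x):=\prod_{j\in A}x_j$.

**Definition 1.** Let $\mathcal K$ be a family of non-empty subsets of $\{1,\dots,n\}$, and let $V_{\mathcal K}$ be the span of the functions $\chi_A$ with $A\in\mathcal K$. The associated *log-linear model* consists of the distributions
$$P_f(x):=\frac{e^{f(x)}}{\sum_y e^{f(y)}},\qquad f\in V_{\mathcal K}.$$
If $\mathcal K$ consists of all non-empty sets of size at most $k$, we speak of the *$k$-factor model*.

The $k$-factor model is the fully visible Boltzmann machine of order $k$. It contains every strictly positive Bayesian network of in-degree $k-1$.

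On sparse data the likelihood may have no maximizer. The weights then diverge during training, and some unobserved events receive probability zero in the limit. It is classical for which data sets this happens (Haberman, 1974; Barndorff-Nielsen, 1978; Fienberg and Rinaldo, 2012). We ask how many *random* observations are needed to prevent it.

For logistic regression this was answered by Cover (1965) and by Candès and Sur (2020). For $k$-factor models under uniform sampling it was taken up by Bogdan, Bosy and Skalski (2022), who find thresholds in extreme cases such as $k=1$ and $k=n$. Skalski and Stroiński (2025) study deterministic data sets for which the estimate exists. To our knowledge, even the exponent of $n$ has remained open for every fixed $k\ge 3$.

Two bounds are readily available. Janzing and Herrmann (2003) observed that the log-probabilities of such models are linear functionals on one common vector space, whose dimension bounds the VC dimension. This shows that $O(n^k)$ observations suffice. In the other direction, any $cn^{\lfloor k/2\rfloor}$ points are zeros of a non-zero polynomial of degree $\lfloor k/2\rfloor$, and its square rules out a maximizer (see Lemma 1). Neither bound is tight. We prove that the threshold has order $n^{k-1}$, the number of parameters divided by the number of variables.

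The exponent $k-1$ is familiar from associative memories (Baldi and Venkatesh, 1987). The Hebbian rule stores $cn^{k-1}$ random patterns if a fraction of wrong bits is tolerated (Newman, 1988), and about $n^{k-1}/\ln n$ patterns as exact local optima (Krotov and Hopfield, 2016). We need more: all patterns must be exact *global* optima of one polynomial. Such polynomials appear as dual certificates in tensor decomposition. For order three they have been constructed for about $n^{17/16}$ components (Li, Prater, Shen and Tang, 2022) and for $n^{3/2}/\mathrm{polylog}(n)$ components (Kivva and Potechin, 2020). Our construction reaches $cn^2$, although, unlike the latter work, it gives no efficient decomposition algorithm.

In Section 2 we recall the criterion for existence. In Section 3 we apply the dimension argument of Janzing and Herrmann to one variable at a time, which gives the upper bound. Sections 4 and 5 construct the polynomial needed for the lower bound. In Section 6 we combine the two.

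## 2. Criterion for the existence of the estimate

Let $x^1,\dots,x^l\in\{-1,1\}^n$ be the data and $H$ their empirical distribution. The maximum likelihood estimate *exists* if
$$L(f):=\frac1l\sum_{i\le l}\ln P_f(x^i)$$
attains its supremum on $V_{\mathcal K}$. We use the classical criterion in the following form.

**Lemma 1.** *The estimate fails to exist if and only if some non-zero $f\in V_{\mathcal K}$ attains its maximum over the cube at every data point.*

*Proof.* The function $\gamma(f):=\max f-\frac1l\sum_i f(x^i)$ is non-negative, continuous and positively homogeneous, and $L(f)\le-\gamma(f)$. If $\gamma(f)>0$ for all $f\ne0$, then $L$ tends to $-\infty$ at infinity and has a maximizer.

If $\gamma(f)=0$ for some $f\neq0$, the derivative of $L$ at any $g$ in the direction $f$ is $\max f-\mathbb E_{P_g}f$. It is positive because $f$ is not constant. ∎

## 3. The VC dimension associated with a single variable

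We need two standard facts. First, if $h$ ranges over a $d$-dimensional space of functions, the sets $\{h<0\}$ form a class of VC dimension at most $d$. Second, for a class of VC dimension at most $d$, an independent sample of size
$$l\ge\max\Big\{\frac4p\log_2\frac2\delta,\ \frac{8d}p\log_2\frac{13}p\Big\}$$
meets every member of probability at least $p$, except with probability $\delta$ (Blumer, Ehrenfeucht, Haussler and Warmuth, 1989).

We split $V_{\mathcal K}$ along the order of the variables, as one does for a Bayesian network:
$$V_{\mathcal K}=\bigoplus_{j\le n}V_j,\qquad V_j:=\operatorname{span}\{\chi_A: A\in\mathcal K,\ \max A=j\}.$$
Only the largest summand matters.

**Theorem 1.** *Let all sets in $\mathcal K$ have size at most $k$, and put $d:=\max_j\dim V_j$. Let the data be drawn independently from a distribution under which each variable, given all the others, takes each value with probability at least $\lambda>0$. Then the estimate exists with probability at least $1-\delta$ whenever*
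$$l\ge\lambda^{-k}\max\big\{4\log_2(2n/\delta),\ 8d\log_2(13\lambda^{-k})\big\}.$$

*Proof.* Let $0\ne h\in V_j$, and choose an inclusion-maximal set $A$ whose coefficient in $h$ is non-zero. However we fix the variables outside $A$, the function $h$ remains non-zero and odd in $x_j$. So it is negative for some assignment of the variables in $A$. This assignment has conditional probability at least $\lambda^k$. Hence $\mathbb P(h<0)\ge\lambda^k$.

By the two facts above and a union bound over $j$, with probability at least $1-\delta$ every non-zero element of every $V_j$ is negative at some data point.

Now take $0\neq f\in V_{\mathcal K}$ and let $h\in V_j$ be its last non-zero component. Then $f-h$ does not depend on $x_j$. At a data point where $h<0$, changing the sign of $x_j$ increases $f$. Lemma 1 applies. ∎

Arguments that treat one node at a time are also used to bound the capacity of associative memories (Baldi and Venkatesh, 1987). For the $k$-factor model we have $d=\sum_{r<k}\binom{n-1}{r}=O(n^{k-1})$. The proof compares a data point only with its $n$ neighbours. It remains to show that comparing it with all $2^n$ points gains no more than a constant factor.

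## 4. Fitting one further observation

Fix $k\ge3$. In this section and the next we use $km$ variables, divided into $k$ blocks of size $m$, and rescale each block to a unit vector. An observation is thus $x=(x_1,\dots,x_k)$, where the $x_a$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. Constants $c,C>0$ depend only on $k$, and $m$ is sufficiently large in terms of $k$.

Let $\mathbb T:=(\mathbb R^m)^{\otimes k}$, with Euclidean norm $|\cdot|$, and write $[y]:=y_1\otimes\dots\otimes y_k$. A tensor $f$ defines the polynomial $\langle f,[y]\rangle$. Its spectral norm is
$$\|f\|_\sigma:=\max_{|y_1|=\dots=|y_k|=1}\langle f,[y]\rangle\le |f|.$$
Operator norms are written $\|\cdot\|$, and $L^p$ norms $\|\cdot\|_p$.

Define $B_a=B_a(x):\mathbb R^m\to\mathbb T$ by
$$B_av:=x_1\otimes\dots\otimes x_{a-1}\otimes v\otimes x_{a+1}\otimes\dots\otimes x_k .$$
The sum $T_x$ of the ranges of $B_1,\dots,B_k$ is the *tangent space* at $x$. It has dimension at most $km$, and its orthogonal projector is
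$$\Pi_x=\sum_{a\le k}B_aB_a^{\top}-(k-1)[x][x]^{\top}.\tag{1}$$
In particular,
$$\Pi_x\preceq\sum_aB_aB_a^\top,\qquad \mathbb E\,\Pi_x\preceq k\,m^{-(k-1)}I.\tag{2}$$

We say that $f$ *fits* $x$ if $\Pi_xf=[x]$. This means that $x$ is a critical point of the polynomial on the product of spheres, with value $1$. We want to fit a new observation by an update that is orthogonal to all earlier tangent spaces, has mean zero, and is small in every fixed direction.

We use two known inequalities for the random point $x$. Let $x^{(j)}$ be $x$ with the sign of its $j$-th coordinate changed, where $j\le km$.

* **Moments.** For real $\Phi$ and $p\ge2$ (Boucheron, Bousquet, Lugosi and Massart, 2005),
$$\|\Phi-\mathbb E\Phi\|_p\le C\sqrt p\,\Big\|\Big(\sum_j|\Phi(x^{(j)})-\Phi(x)|^2\Big)^{1/2}\Big\|_p.\tag{3}$$
This extends to $\Phi$ with values in a Euclidean space: apply it to $|\Phi-\mathbb E\Phi|$, and bound the mean of that function by the case $p=2$ in each coordinate.

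* **Upper tails.** If $\varphi$ is convex in each coordinate and $D$-Lipschitz on $[-m^{-1/2},m^{-1/2}]^{km}$, then (Ledoux, 1997)
$$\mathbb P(\varphi\ge\mathbb E\varphi+s)\le e^{-ms^2/(16D^2)}.\tag{4}$$

Call a map on $\{x:|x_a|\le1\text{ for all }a\}$ *regular* if it, and its first two derivatives in every unit direction, are bounded by a constant depending only on $k$.

**Lemma 2.** *Let $z_1,\dots,z_k$ be regular maps into $\mathbb R^m$. Suppose that $\mathbb E\bigotimes_{b\in J}z_b(x)=0$ for every non-empty proper subset $J$ of $\{1,\dots,k\}$. Then for all unit $u\in\mathbb T$ and $p\ge2$,*
$$\|\langle u,[z]-\mathbb E[z]\rangle\|_p\le C(p/m)^{k/2}.$$

*Proof.* Put $\delta_b^j:=z_b(x^{(j)})-z_b(x)$. By Taylor's formula, $\delta_b^j$ equals $\pm2m^{-1/2}\partial_jz_b(x)$ up to an error of norm $C/m$. The matrix with columns $\delta^j_b$, $j\le km$, therefore has operator norm at most $Cm^{-1/2}$. Here the error matrix is bounded by its Hilbert–Schmidt norm. Hence, for every linear map $U$,
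$$|\delta_b^j|\le Cm^{-1/2},\qquad\sum_j|U\delta_b^j|^2\le\frac Cm\|U\|_{\rm HS}^2.\tag{5}$$

Let $u_J(x)$ be the tensor obtained by contracting $u$ with $z_b(x)$ in every slot $b\in J$. The difference $u_J(x^{(j)})-u_J(x)$ is the sum, over non-empty $J'\subset J$, of the contraction of $u_{J\setminus J'}(x)$ with $\bigotimes_{b\in J'}\delta_b^j$. Apply the second bound in (5) to one slot of $J'$ and the first bound to the others. Then (3) gives
$$\|u_J-\mathbb Eu_J\|_p\le C\sqrt p\sum_{\emptyset\ne J'\subset J}m^{-|J'|/2}\,\|u_{J\setminus J'}\|_p .$$
We have $|u_\emptyset|=1$, and $\mathbb Eu_J=0$ for non-empty proper $J$. Induction on $|J|$ yields $\|u_J-\mathbb Eu_J\|_p\le C(p/m)^{|J|/2}$. ∎

Iterating a moment inequality in this way is a known technique for polynomials (Adamczak and Wolff, 2015). Here a sign symmetry will make all the intermediate expectations vanish.

Call a real random variable $X$ *admissible* if $\mathbb EX=0$ and $\|X\|_p\le C_0(p/m)^{k/2}$ for all $p\ge2$. We take $C_0=C_0(k)$ large enough for the next lemma, and large enough that $\langle u,[x]\rangle$ is admissible for unit $u$.

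**Lemma 3.** *Let $N$ be an orthogonal projector on $\mathbb T$, let $Q:=I-N$, and let $\|f\|_\sigma\le3$. There is a tensor $g$, not depending on $x$, with*
$$g-f\in\operatorname{range}Q,\qquad|g-f|\le Cm^{-(k-1)/2},$$
*and there is a map $x\mapsto t(x)\in T_x$, such that $f':=g+Qt(x)$ has the following properties.*

1. *For every unit $u$, the variable $\langle u,f'-f-[x]\rangle$ is admissible.*
2. *Suppose that $\varepsilon\le1/4$ and*
$$\|N\Pi_x\|\le\varepsilon,\qquad|\Pi_xg|\le\varepsilon.\tag{6}$$
*Then $f'$ fits $x$, $|t(x)|\le2$, and $|Qt(x)-[x]|\le3\varepsilon$.*

*Proof.* Fix a smooth, compactly supported $F:\mathbb R\to[0,2]$ with $F(s)=1/(1-s)$ on $[0,1/4]$. Put $Y_x:=\Pi_xN\Pi_x$, and for any tensor $g$ define
$$\tau_g(x):=F(Y_x)\big([x]-\Pi_xg\big),\qquad t_g(x):=\Pi_x\tau_g(x).$$

*Choice of $g$.* We have $\mathbb Et_{f+\zeta}=\mathbb Et_f-\Gamma\zeta$, where $\Gamma:=\mathbb E\,\Pi_xF(Y_x)\Pi_x$. By (2), $\|\Gamma\|\le2km^{-(k-1)}\le1/2$. So the equation
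$$\zeta=-Q\,\mathbb Et_f+Q\Gamma\zeta$$
has a solution in the range of $Q$ with $|\zeta|\le2|\mathbb Et_f|$.

Also $|t_f|\le2(1+3\sqrt k)$ by (2). For unit $u$ it follows that
$$|\langle u,\mathbb Et_f\rangle|\le C\,\mathbb E|\Pi_xu|\le Cm^{-(k-1)/2}.$$
Put $g:=f+\zeta$, $\tau:=\tau_g$ and $t:=t_g$. Then $g$ is as claimed, $\|g\|_\sigma\le4$, and
$$f'-f=Q(t-\mathbb Et).\tag{7}$$

*Property 1.* Formula (1) defines $\Pi_x$ for arbitrary vectors $x_a$, and gives
$$t=\sum_aB_aw_a,\qquad w_a:=B_a^\top\tau-\tfrac{k-1}k\langle[x],\tau\rangle\,x_a .$$

We check that $w_a$ is regular. The map $[x]$ is regular, and so are $B_a$, $\Pi_x$ and $Y_x$ in operator norm. The map $\Pi_xg$ is regular because $g$ enters only through the multilinear maps $B_a^\top g$ and $\langle[x],g\rangle$, whose norms equal $\|g\|_\sigma$. For $F(Y_x)$, write $F(Y)=\int\hat F(\omega)e^{i\omega Y}d\omega$ with $\hat F$ rapidly decreasing. Along a line, Duhamel's formula bounds the first two derivatives of $e^{i\omega Y}$ by
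$$|\omega|\,\|Y'\|\qquad\text{and}\qquad\omega^2\|Y'\|^2+|\omega|\,\|Y''\|.$$
Thus $F(Y_x)$, $\tau$ and $w_a$ are regular.

Now replace each $x_b$ by $s_bx_b$, where $s_b=\pm1$ and $\prod_bs_b=1$. This preserves the law of $x$ and leaves $[x]$, $\Pi_x$ and $\tau$ unchanged. It multiplies $B_a$ and $w_a$ by $s_a$. Hence, in the tuple
$$z=(x_1,\dots,x_{a-1},w_a,x_{a+1},\dots,x_k),$$
each $z_b$ is multiplied by $s_b$. Given a non-empty proper subset $J$, change one sign inside $J$ and one outside. This shows $\mathbb E\bigotimes_{b\in J}z_b=0$.

Lemma 2 therefore applies to each $B_aw_a$, and also to $[x]$. Together with (7) this proves property 1.

*Property 2.* Put $r:=[x]-\Pi_xg\in T_x$. Under (6) we have $\|Y_x\|\le\varepsilon^2$. Since $Y_x$ preserves $T_x$, we get $t=(I-Y_x)^{-1}r$. Hence $\Pi_xQt=(I-Y_x)t=r$, which gives $\Pi_xf'=[x]$. Moreover,
$$|t-[x]|\le2\varepsilon^2(1+\varepsilon)+\varepsilon\le2\varepsilon .$$
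Since $|N[x]|\le\varepsilon$, the two norm bounds follow. ∎

Condition (6) is likely to hold as long as $N$ occupies only a small part of every direction in every slot. To make this precise, define the $m\times m$ matrix $N^{(a)}$ as $m^{-(k-1)}$ times the partial trace of $N$ over all slots other than $a$. Equivalently, $N^{(a)}=\mathbb E\,B_a^\top NB_a$.

**Lemma 4.** *For every $\varepsilon>0$ there are $\beta,c'>0$, depending only on $k$ and $\varepsilon$, with the following property. If $\|N^{(a)}\|\le\beta$ for all $a$, $\|g\|_\sigma\le4$, and $|g|^2\le\beta m^{k-1}$, then (6) fails with probability at most $2ke^{-c'm}$.*

*Proof.* The entries of $M:=B_a^\top NB_a$ are
$$M_{rs}=m^{-(k-1)}\sum_{{\bf i},{\bf j}\in\{1,\dots,m\}^{k-1}}N_{r{\bf i},s{\bf j}}\;\xi_{\bf i}\,\xi_{\bf j},$$
where $\xi_{\bf i}$ is the product of the $k-1$ random signs selected by ${\bf i}$.

The character $\xi_{\bf i}\xi_{\bf j}$ is constant exactly when ${\bf i}={\bf j}$. Each non-constant character arises from at most $2m^{k-2}$ pairs, since a slot in which ${\bf i}$ and ${\bf j}$ differ leaves two choices and every other slot leaves $m$. Orthogonality of characters and the Cauchy–Schwarz inequality give
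$$\mathbb E\|M-N^{(a)}\|_{\rm HS}^2\le2m^{-k}\|N\|_{\rm HS}^2=2m^{-1}\operatorname{tr}N^{(a)}\le2\beta .$$
Therefore
$$\mathbb E\|NB_a\|^2\le\beta+\sqrt{2\beta},\qquad \mathbb E|B_a^\top g|^2=m^{-(k-1)}|g|^2\le\beta .$$

Choose $\beta$ so that $\|NB_a\|$ and $|B_a^\top g|$ both have mean at most $\varepsilon/(2\sqrt k)$. Both are convex in each coordinate and $4\sqrt k$-Lipschitz. By (4), each exceeds $\varepsilon/\sqrt k$ with probability at most $e^{-c'm}$. If none of these $2k$ events occurs, (2) implies (6). ∎

Similar variance estimates for quadratic forms in random tensors are used by Bryson, Vershynin and Zhao (2021).

## 5. Fitting all observations

Put $\eta:=2^{-k-11}$. Take an $(\eta/k)$-net of the unit sphere with at most $(3k/\eta)^m$ points, and let $\mathcal N$ be its $k$-th Cartesian power. Every tuple $y$ of unit vectors has a neighbour $y'\in\mathcal N$ with
$$|\langle f,[y]-[y']\rangle|\le\eta\|f\|_\sigma\qquad\text{for all }f.\tag{8}$$
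Put $K:=1+k\ln(3k/\eta)$, so that $|\mathcal N|e^{-Km}\le e^{-m}$.

**Lemma 5.** *There are $\varepsilon\in(0,1/4]$ and $\alpha_0>0$, depending only on $k$, with the following property. Let $l\le\alpha_0m^{k-1}$, and let $X_i$ and $G_i$, $i\le l$, be random variables and events adapted to a filtration. Suppose that, conditionally on the past, $X_i$ is admissible and $G_i$ fails with probability at most $m^{-k}$. Suppose also that $|X_i|\le4\varepsilon$ on $G_i$. Then*
$$\mathbb P\Big(\max_{j\le l}\Big|\sum_{i\le j}X_i1_{G_i}\Big|>\eta\Big)\le2e^{-Km}.$$

*Proof.* All expectations are conditional on the past. By admissibility, $m|X_i|^{2/k}$ has $L^q$ norm at most $Cq$ for $q\ge k$. Hence, for some $c_1>0$,
$$\mathbb E\,X_i^2\exp\big(c_1m|X_i|^{2/k}\big)\le Cm^{-k}.$$
Since $X_i$ has mean zero, the Cauchy–Schwarz inequality also gives $|\mathbb EX_i1_{G_i}|\le Cm^{-k}$.

Put $\Lambda:=(K+1)/\eta$. As $k\ge3$, we can choose $\varepsilon$ with $\Lambda(4\varepsilon)^{1-2/k}\le c_1$. Then $\Lambda m|X_i|\le c_1m|X_i|^{2/k}$ on $G_i$. Using $e^s\le1+s+s^2e^{|s|}$, we obtain
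$$\mathbb E\exp(\pm\Lambda mX_i1_{G_i})\le\exp(C\Lambda^2m^{2-k}).$$
For small $\alpha_0$, the product of $l$ such factors is at most $e^m$. The maximal inequality for non-negative supermartingales gives the bound $2e^{m-\Lambda\eta m}=2e^{-Km}$. ∎

We fix this $\varepsilon$, and then $\beta$ from Lemma 4. Let $x^1,\dots,x^l$ be independent observations. Our tensor will be close to the Hebbian sum $S_l$, where
$$S_j:=\sum_{i\le j}[x^i].$$
For a tuple $y$ of unit vectors put $\rho(y):=\max_{i\le l}|\langle[x^i],[y]\rangle|$.

**Lemma 6.** *If $l\le\alpha_0m^{k-1}$, then with probability at least $1-e^{-cm}$ the following statements hold for all tuples $y$ of unit vectors.*

1. *$\|S_j\|_\sigma\le2$ for all $j\le l$.*
2. *$|\langle S_l,[y]\rangle|\le(\rho(y)+\eta)^{1/3}+4\eta$.*
3. *If $y_a=x^i_a$ for some $i$ and $a$, then $|\langle S_l-[x^i],[y]\rangle|\le2\eta$.*

*Proof.* By Hoeffding's inequality we may assume that $|\langle x_a^i,x_a^{i'}\rangle|\le\mu:=\eta\varepsilon^2/2$ for all $a$ and all $i\ne i'$.

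For $y\in\mathcal N$, apply Lemma 5 to $X_i:=\langle[x^i],[y]\rangle$ and $G_i:=\{|X_i|\le\varepsilon\}$. Markov's inequality with $p=4$ verifies the assumption on $G_i$. After a union bound over $\mathcal N$, the terms with $|X_i|\le\varepsilon$ contribute at most $\eta$ in absolute value to every partial sum.

Let $J$ be the set of the remaining indices. The bound on the inner products gives, for each $a$,
$$|J|\varepsilon^2\le\sum_{i\in J}\langle x_a^i,y_a\rangle^2\le1+|J|\mu .$$
Thus $|J|\le2/\varepsilon^2$, and the middle sum is at most $1+\eta$. Hölder's inequality yields $\sum_{i\in J}|X_i|^{2/k}\le1+\eta$. Consequently
$$|\langle S_j,[y]\rangle|\le(1+\eta)\rho(y)^{1-2/k}+\eta\le\rho(y)^{1/3}+2\eta\qquad(y\in\mathcal N).$$
By (8), this implies first statement 1 and then statement 2.

For statement 3, fix $i$ and $a$, condition on $x^i$, and put $y_a=x_a^i$. Take the other $y_b$ from the net and apply Lemma 5 to the terms with $i'\ne i$. Each has absolute value at most $\mu\le\varepsilon$, so the truncation removes none of them. Take a union bound, and pass from the net to all unit vectors in the remaining $k-1$ slots. This costs a factor of at most $(1-\eta)^{-1}$. ∎

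**Theorem 2.** *For every $k\ge3$ there are $\alpha,c>0$ such that, for large $m$ and $l\le\alpha m^{k-1}$, the following holds with probability at least $1-e^{-cm}$. The spaces $T_{x^1},\dots,T_{x^l}$ are linearly independent, and there is $f\in\mathbb T$ with*
$$\langle f,[y]\rangle\le1\qquad\text{for all unit vectors }y_1,\dots,y_k,$$
*where equality holds if and only if $[y]\in\{[x^1],\dots,[x^l]\}$.*

*Proof.* We construct tensors $f_i$ and projectors $N_i$, starting from $f_0=0$ and $N_0=0$. Write $Q_i:=I-N_i$.

Call step $i$ *active* if all earlier steps were successful and
$$\|f_{i-1}\|_\sigma\le3,\qquad\max_a\|N_{i-1}^{(a)}\|\le\beta.\tag{9}$$
In an active step, Lemma 3 applied to $f_{i-1}$ and $N_{i-1}$ provides $g_i$ and $t_i=t(x^i)$. The step is *successful* if (6) holds for $x^i$. In that case put
$$f_i:=g_i+Q_{i-1}t_i,$$
and let $N_i$ project onto $T_{x^1}+\dots+T_{x^i}$. In every other case leave the tensor and the projector unchanged. We show that three events each have probability at least $1-e^{-cm}$.

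*(a) Every active step is successful.* The vectors $Q_{j-1}t_j$ from successful steps are mutually orthogonal, because they lie in the ranges of $N_j-N_{j-1}$. Each has norm at most $2$. So in an active step
$$|g_i|\le2\sqrt l+Clm^{-(k-1)/2}\le C\sqrt\alpha\,m^{(k-1)/2}.$$
For small $\alpha$, Lemma 4 applies. The step then fails with conditional probability at most $2ke^{-c'm}$, and we sum over $i$.

*(b) $\|N_i^{(a)}\|\le\beta$ for all $i$ and $a$.* In a successful step, $N_i-N_{i-1}$ projects onto $Q_{i-1}T_{x^i}$. The operator $Q_{i-1}\Pi_{x^i}Q_{i-1}$ has the same range, and by (6) its non-zero eigenvalues are at least $1-\varepsilon^2$. Hence, in every step,
$$0\preceq N_i-N_{i-1}\preceq2\,Q_{i-1}\Pi_{x^i}Q_{i-1}.$$

Fix a unit vector $v\in\mathbb R^m$ and put
$$Z_i:=\frac mk\big\langle v,(N_i^{(a)}-N_{i-1}^{(a)})v\big\rangle .$$
The rank of $N_i-N_{i-1}$ is at most $km$, so $0\le Z_i\le m^{3-k}\le1$. By (2), the conditional mean of $Z_i$ is at most $2m^{2-k}$. These means sum to at most $2\alpha m$. Chernoff's bound for adapted variables gives
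$$\mathbb P\big(\langle v,N_l^{(a)}v\rangle\ge\beta/2\big)\le(4ek\alpha/\beta)^{\beta m/(2k)}.$$
For small $\alpha$ this is at most $(9e)^{-m}$. A union bound over a $1/4$-net of size $9^m$ yields $\|N_l^{(a)}\|\le\beta$. The matrices $N_i^{(a)}$ increase with $i$, which proves (b).

*(c) $\|R_j\|_\sigma\le2\eta$ for all $j$,* where $R_j$ is the sum of $f_i-f_{i-1}-[x^i]$ over the successful steps $i\le j$. Fix $y\in\mathcal N$. In an active step put
$$X_i:=\big\langle[y],\ g_i+Q_{i-1}t_i-f_{i-1}-[x^i]\big\rangle,$$
and let $G_i$ be the event of success. In an inactive step put $X_i:=0$ and let $G_i$ be the sure event.

By Lemma 3, $X_i$ is conditionally admissible, and $|X_i|\le3\varepsilon+Cm^{-(k-1)/2}\le4\varepsilon$ on $G_i$. The conditional probability that $G_i$ fails was bounded in (a). Lemma 5, a union bound over $\mathcal N$, and (8) prove (c).

*All steps succeed.* Assume (a), (b), (c) and the conclusions of Lemma 6. If the first $j$ steps are successful, then $f_j=S_j+R_j$, so (9) holds in step $j+1$. That step is active and hence successful.

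Put $f:=f_l$. The tensor $f_i$ fits $x^i$, and all later updates are orthogonal to $T_{x^i}$. Thus $f$ fits every observation. By (6), $Q_{i-1}$ is injective on $T_{x^i}$, so the tangent spaces are independent.

*Points near an observation.* Fix $i$ and write $y_a=\kappa_ax_a^i+v_a$ with $v_a\perp x_a^i$. Put $s_i:=\max_a|v_a|$. Then
$$|\langle[x^i],[y]\rangle|=\prod_a|\kappa_a|\le1-s_i^2/2.\tag{10}$$

Expand $\langle f-[x^i],[y]\rangle$ according to the slots in which $v_a$ is chosen.

* Terms with at most one such slot vanish, because $f$ fits $x^i$.
* Terms with between $2$ and $k-1$ such slots are each at most $4\eta s_i^2$, by (c) and statement 3 of Lemma 6.
* The last term is at most $4s_i^k\le4s_i^3$.

If $s_i\le1/16$, we conclude that
$$\langle f,[y]\rangle\le1-\tfrac12s_i^2+2^{k+2}\eta s_i^2+4s_i^3\le1-\tfrac18s_i^2 .$$
If $s_i=0$, then $[y]=\pm[x^i]$ and the value is $\pm1$ accordingly.

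*All other points.* If $s_i>1/16$ for every $i$, then $\rho(y)\le1-1/512$ by (10). Statement 2 of Lemma 6 and (c) give
$$\langle f,[y]\rangle\le(1-\tfrac1{512}+\eta)^{1/3}+6\eta\le1-\tfrac1{1536}+7\eta<1,$$
since $\eta\le2^{-14}$. ∎

Prescribing a certificate on tangent spaces is standard in low-rank recovery, including the two works on tensors cited in Section 1. A mean-zero walk that moves orthogonally to the constraints it has already met is an idea from discrepancy theory (Lovett and Meka, 2015). Here the observations themselves drive the walk, and the shift from $f$ to $g$ in Lemma 3 cancels its drift.

## 6. The threshold for $k$-factor models

We return to the cube $\{-1,1\}^n$.

**Theorem 3.** *For every $k\ge3$ there are $c_k,C_k,c>0$ such that the following holds for large $n$. Let $x^1,\dots,x^l$ be independent and uniform, and consider the $k$-factor model.*

1. *If $l\ge C_kn^{k-1}$, the maximum likelihood estimate exists with probability at least $1-e^{-cn}$.*
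2. *If $1\le l\le c_kn^{k-1}$, then with probability at least $1-e^{-cn}$ all of the following hold.*
   * *The data points are exactly the maximizers of a polynomial of degree at most $k$.*
   * *The estimate does not exist, and every sequence in the model that approaches the supremum of the likelihood converges to $H$.*
   * *$H$ is the only distribution on the cube with the observed $k$-way marginals.*

*Proof.* Part 1 is Theorem 1 with $\lambda=1/2$ and $\delta=e^{-n}$.

For part 2 put $m:=\lfloor n/k\rfloor$ and apply Theorem 2 to the first $km$ variables. In block notation, the maximizers of $\langle f,[y]\rangle$ are the points with $y_a=s_ax_a^i$ for some $i$ and some signs with $\prod_as_a=1$.

We first remove the signs. For fixed $a$, the tensors $\bigotimes_{b\ne a}x_b^i$, $i\le l$, are linearly independent. Indeed, inserting a fixed unit vector into slot $a$ turns them into non-zero elements of the independent spaces $T_{x^i}$. So there is a multilinear form $h_a$ in the blocks other than $a$ that equals $1$ at every data point. At the maximizer with signs $s$ it equals $s_a$. For sufficiently small $\gamma>0$, the maximizers on the cube of
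$$\langle f,[y]\rangle+\gamma\sum_ah_a(y)$$
are therefore exactly the points that agree with a data point on the first $km$ variables.

Repeat the construction on the last $km$ variables and add the two polynomials. The two sets of variables cover all $n$ and share at least $n-2k$. On the shared variables the data points are pairwise distinct, except with probability at most $l^22^{2k-n}$. Hence the sum $f^*$ has exactly the data points as its maximizers.

By Lemma 1 the estimate does not exist. As $r\to\infty$, $P_{rf^*}$ converges to the uniform distribution on the data, which is $H$. Along any maximizing sequence the relative entropy $\sum_xH(x)\ln\big(H(x)/P_f(x)\big)$ thus tends to zero, so the sequence converges to $H$.

Finally, a distribution with the observed $k$-way marginals gives $f^*$ the expectation $\max f^*$. It is therefore supported on the data. Its weights are determined because the tensors $[x^i]$ are linearly independent. ∎

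Theorem 2 also determines how far convex optimization can go in tensor decomposition. The *nuclear norm* $\|T\|_*$ is the minimum of $\sum_r\mu_r$ over all decompositions $T=\sum_r\mu_r[y^r]$ with $\mu_r>0$ and unit vectors $y_a^r$.

**Corollary 1.** *On the event of Theorem 2, for all positive weights $\lambda_1,\dots,\lambda_l$, the tensor $T=\sum_i\lambda_i[x^i]$ has nuclear norm $\sum_i\lambda_i$. Up to reordering and splitting terms, this is its only optimal decomposition. Conversely, for any $l$, the equality $\|S_l\|_*=l$ has probability at most $m^{k-1}/l$.*

*Proof.* Every decomposition satisfies $\sum_r\mu_r\ge\langle f,T\rangle=\sum_i\lambda_i$. Equality forces each $[y^r]$ to be one of the $[x^i]$, and these are linearly independent.

For the converse, decomposing a tensor into its $m^{k-1}$ fibres gives $\|S_l\|_*\le m^{(k-1)/2}|S_l|$. Since $\mathbb E|S_l|^2=l$, Markov's inequality applies. ∎

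For fixed $k\ge3$ and uniform data, the following quantities thus all have order $n^{k-1}$:

* the sample size at which the maximum likelihood estimate begins to exist;
* the number of patterns that an energy function of degree $k$ can have as exact ground states;
* the number of records up to which a contingency table is the only distribution with its $k$-way marginals.

For the upper bound in the last item, note that an existing estimate is strictly positive and has the same $k$-way marginals as $H$.

## 7. Conclusions

We have determined, up to factors depending only on $k$, how many uniform observations are needed for maximum likelihood estimation in the $k$-factor model to be well defined. The number is smaller than the dimension of the model by a factor of order $n$. The upper bound comes from counting dimensions one variable at a time, and it holds for every distribution whose conditional probabilities are bounded below. The lower bound shows that on smaller samples the model reproduces the data exactly.

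The constants $c_k$ and $C_k$ are far apart, and we have not shown that the transition is sharp. Our lower bound uses the sign symmetry of the uniform distribution, and its extension to other distributions remains open. The results on marginals and tensors concern uniqueness and do not provide polynomial-time recovery.
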